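# Lower Bounds for Sequentially Normalized Least Squares in High-Order Autoregressions with Zero Initial Values

Claude

*Autonomous unpublished manuscript*

**Abstract**

For autoregressive (AR) models of fixed order $k$, the sequentially normalized least squares (SNLS) criterion reaches the optimal penalty $\frac{k+1}{2}\ln n$. We determine how far it can be improved when $k$ is not fixed. We consider $n\ge4k$ observations of a Gaussian AR process with zero initial values, whose AR polynomial is bounded above and below in modulus on the unit disc by fixed constants. Up to $O(k)$, the worst-case mean redundancy of SNLS is $\frac{k+1}{2}\ln(nk)$, while the minimax value is $\frac{k+1}{2}\ln(n/k)$.

Our main result is that, to first order as $k$ grows, reshaping the predictive densities can close only half of this gap. If a code's conditional densities are unimodal about the least squares prediction at all times when those of SNLS are, its worst-case redundancy is at least $\frac{k+1}{2}\ln n-\frac k2\ln\ln 3k-O(k)$. The flat-prior Bayes code attains $\frac{k+1}{2}\ln n+O(k)$. Postponing the start of SNLS by $k$ observations closes the whole gap, up to $O(k)$.

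*Key words:* autoregression, minimax redundancy, order estimation, predictive least squares, Toeplitz matrices

## 1 Introduction

We study how well least squares predictions can encode data from the model

$$y_t=\beta'x_t+\epsilon_t,\qquad x_t=(y_{t-1},\dots,y_{t-k})',\qquad y_t=0\ \text{ for } t\le0. \tag{1}$$

The $\epsilon_t$ are independent $N(0,\sigma^2)$ variables, and a prime denotes the transpose. Fix $M>1$, and let $\Theta_k$ be the set of parameters $\theta=(\beta,\sigma)$ for which $A(z)=1-\sum_{i=1}^k\beta_iz^i$ satisfies

$$M^{-1}\le|A(z)|\le M\qquad\text{for } |z|\le1. \tag{2}$$

The constants $c,C>0$, and those in $O(\cdot)$, depend on $M$ only. In particular, they do not depend on $k$.

The matrix $S_t=\sum_{i\le t}x_ix_i'$ first becomes invertible at time $m=k+1$. Let $b_t$ be the least squares estimate from $y^t=(y_1,\dots,y_t)$. For $t>m$, put

$$e_t=y_t-b_{t-1}'x_t,\qquad \hat e_t=y_t-b_t'x_t.$$

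The errors $e_t$ define predictive least squares [11], [15]. Rissanen, Roos and Myllymäki [12] obtained SNLS by normalizing a model for the smaller deviations $\hat e_t$, with the same starting time $m=k+1$. Its conditional densities are Student densities with mode at the plug-in prediction $b_{t-1}'x_t$. For fixed $k$, they showed that its penalty is $\frac{k+1}{2}\ln n+o(\ln n)$, in agreement with BIC and with the lower bound in [10]. Since it has no hyper-parameters, they proposed it for small samples too.

Consistency of SNLS in subset selection was later proved in [8]. For growing AR orders, [3] and [7] study mean squared errors. In [7], the order is below $\sqrt n$, and the time at which one starts accumulating prediction errors is shown to matter. The start-up of recursive least squares has also been studied in adaptive filtering [1], [6], and small singular values of rectangular random Toeplitz matrices without zero padding in [9]. To our knowledge, the redundancy of SNLS for growing orders has not been determined. Nor do we know of a lower bound, beyond the minimax one, for all codes built around the plug-in prediction.

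We obtain the following worst-case mean redundancies over $\Theta_k$, for all $k\ge1$ and $n\ge4k$.

| Code | Redundancy |
|---|---|
| SNLS | $\frac{k+1}2\ln(nk)+O(k)$ |
| Best code unimodal about $b_{t-1}'x_t$ for $t\ge m+2$ | $\frac{k+1}2\ln n+O(k\ln\ln3k)$ |
| Best of all codes | $\frac{k+1}2\ln(n/k)+O(k)$ |

For $k\sim n^\gamma$ with $0<\gamma<1$, these are asymptotically in the proportion $(1+\gamma):1:(1-\gamma)$. The last line has the form familiar from large alphabets [13], and its lower bound uses standard tools. The middle line is the main result.

The gaps come from the $k$ steps after time $m$. With zero initial values, $\ln\det S_t$ grows by about $k\ln k$ during these steps. SNLS pays this amount in full, and we show that the prediction errors force every code in the middle line to pay about half of it. We make no claim about versions of least squares that discard the zero-padded rows.

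## 2 Sequentially normalized codes

A *code* is a conditional density $f(y_2,\dots,y_n\mid y_1)$. It may depend on $n$, $k$ and $M$. With $f_\theta$ the true density, define

$$D_t=\sum_{i=2}^t\ln\frac{f_\theta(y_i\mid y^{i-1})}{f(y_i\mid y^{i-1})},\qquad R_n(f,\theta)=\mathbb E_\theta D_n,\qquad R_n(f)=\sup_{\theta\in\Theta_k}R_n(f,\theta).$$

For $t\le u$ we have $\mathbb E e^{-(D_u-D_t)}\le1$. Hence

$$\mathbb E(D_u-D_t)\ge0,\qquad \mathbb E(D_u-D_t)^-\le1. \tag{3}$$

Let $\mathrm{RSS}_t$ be the residual sum of squares for $y^t$, so that $y_1^2\le\mathrm{RSS}_t\le\sum_{i\le t}\epsilon_i^2$. For $t>m$, put $c_t=x_t'S_{t-1}^{-1}x_t$ and $\ell_t=\ln(1+c_t)$. The usual least squares recursions [12], [15] give

$$\ell_t=\ln\frac{\det S_t}{\det S_{t-1}},\qquad \hat e_t=\frac{e_t}{1+c_t},\qquad \mathrm{RSS}_t-\mathrm{RSS}_{t-1}=\frac{e_t^2}{1+c_t}. \tag{4}$$

The order-zero SNLS code is the following product of Student densities:

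$$h_N(u_2,\dots,u_N\mid u_1)=\Gamma(N/2)\,\pi^{-N/2}\,|u_1|\,(u_1^2+\dots+u_N^2)^{-N/2}.$$

Take $\alpha\in\{1,2\}$ and a *delay* $0\le j\le k$. Set $s=m+j$, $N=n-s$ and $u_t=e_t(1+c_t)^{-\alpha/2}$. Define the on-line code

$$f_{\alpha,j}=h_{s+1}(y_2,\dots,y_{s+1}\mid y_1)\;h_N(u_{s+2},\dots,u_n\mid u_{s+1})\prod_{t=s+2}^n(1+c_t)^{-\alpha/2}.$$

Write $U=\sum_{t=s+1}^nu_t^2$. By Stirling's formula, the code length after time $s+1$ is

$$L=\frac N2\ln\frac{2\pi eU}{N}+\frac\alpha2\sum_{t=s+1}^n\ell_t+\frac12\ln N-\ln|e_{s+1}|+O(1). \tag{5}$$

For $\alpha=2$ we have $u_t=\hat e_t$, and $f_{2,0}$ is SNLS. In that case (5) is Eq. (15) of [12], with the term $-\ln|e_{m+1}|$ made explicit. The initial density is left unspecified in [12]. We have chosen the order-zero code, but our lower bounds hold for every choice. For $t\ge m+2$, the conditionals of $f_{1,0}$ are the Bayes predictive densities for the prior $d\beta\,d\sigma/\sigma$ and the likelihood conditional on $y_1$.

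When proving a bound at a given $\theta$, we rescale the data and the code so that $\sigma=1$. Then $\epsilon^n=T_Ay^n$, where $T_A$ is the lower triangular Toeplitz matrix of $A$. By (2), both $T_A$ and its inverse $T_{1/A}$ have norm at most $M$. Thus

$$M^{-2}I\preceq\operatorname{Cov}(y^n)\preceq M^2I. \tag{6}$$

Given $y^{t-1}$, the error $e_t$ is normal with variance one. Therefore

$$\mathbb E[e_t^2\mid y^{t-1}]\ge1,\qquad \mathbb E(\ln|e_t|)^-\le C. \tag{7}$$

## 3 The regressor matrix

We need two estimates that are uniform in $k$. Throughout this section, $\theta\in\Theta_k$ and $\sigma=1$.

For $k+j$ independent standard normal regressor vectors, the mean log-determinant would be $k\ln(k+j)+O(k)$. In model (1), only the $j$ surplus rows count.

**Lemma 1** *For all $k\ge1$ and $j\ge0$,*

$$\mathbb E\,\bigl|\ln\det S_{m+j}-k\ln(j+1)\bigr|\le Ck.$$

*Proof.* For $j=0$, use $\det S_m=y_1^{2k}$. Let $j\ge1$. We have $S_{m+j}=X'X$, where $X=(y_{a-b+1})$ has $k+j$ rows and $k$ columns. Let $p(y)$ be the vector of its $k\times k$ minors. It is homogeneous of degree $k$ in $y=y^{k+j}$, and $\det S_{m+j}=|p(y)|^2$ by the Cauchy–Binet formula.

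Take $r^2=j/(j+1)$. Replacing $y_a$ by $r^{a-1}y_a$ multiplies the minor on rows $a_1<\dots<a_k$ by $r^{\sum_l(a_l-l)}\ge r^{kj}$. Hadamard's inequality for the new matrix gives

$$\det S_{m+j}\le\Bigl(r^{-2j}\sum_ar^{2(a-1)}y_a^2\Bigr)^k=:\bigl((j+1)W\bigr)^k.$$

Here $\mathbb EW\le eM^2$ by (6). So the positive part of $\ln\det S_{m+j}-k\ln(j+1)$ has mean $O(k)$. It remains to bound the mean from below.

Put $q=\lfloor(j+1)/2\rfloor$. Let $\zeta_1,\dots,\zeta_q$ be independent circular complex normal variables with $\mathbb E|\zeta_l|^2=1/(2M^2)$, and let

$$w=(\zeta_1,\mathrm i\zeta_1,\dots,\zeta_q,\mathrm i\zeta_q,0,\dots,0).$$

The first $2q$ coordinates of $w+\bar w$ are independent $N(0,M^{-2})$ variables. By (6), we may therefore write $y=w+\bar w+\tilde y$ in law, with $\tilde y$ a real normal vector independent of $w$.

The function $\xi\mapsto\ln|p(w+\xi\tilde y+\xi^2\bar w)|$ is subharmonic. For $|\xi|=1$ it equals $\ln|p(\bar\xi w+\tilde y+\xi\bar w)|$, which has the law of $\ln|p(y)|$. Comparing its value at zero with its average on the circle gives

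$$\mathbb E\ln|p(y)|\ge\mathbb E\ln|p(w)|.$$

The polynomial with coefficient vector $w$ is $w(z)=(1+\mathrm iz)\sum_l\zeta_lz^{2l-2}$. Its degree is at most $j$, so no column of the corresponding matrix $X$ is truncated. Thus $|p(w)|^2$ is the Gram determinant of $w,zw,\dots,z^{k-1}w$ for the uniform probability on the circle.

We now use Szegő's argument [4]. Each Gram–Schmidt factor has the form $\int|wQ|^2$ with $Q$ monic. Since $\int\ln|Q|\ge0$, the factor is at least $\exp\int\ln|w|^2$. Also $\int\ln|1+\mathrm iz|=0$, and on the circle $\sum_l\zeta_lz^{2l-2}$ is circular normal with variance $q/(2M^2)$. Hence $\mathbb E\ln|p(w)|^2\ge k(\ln q-C)$. As $q\ge(j+1)/3$, the lemma follows. □

**Lemma 2** *Let $\Gamma_t=\mathbb Ex_tx_t'$ and $\lambda_t=x_t'\Gamma_t^{-1}x_t/t$. For $n\ge4k$, with sums over $2k+2\le t\le n$,*

$$\sum\mathbb E\lambda_t=k\ln\frac nk+O(k),\qquad\sum\mathbb E\lambda_t^2=O(k),\qquad\sum\mathbb E|\ell_t-\lambda_t|=O(k).$$

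*Proof.* The first two claims hold because $t\lambda_t$ is $\chi^2_k$. By (4) and Lemma 1, $\sum\mathbb E(\ell_t-\lambda_t)=O(k)$. So it suffices to show that $\sum\mathbb E(\lambda_t-\ell_t)^+=O(k)$.

Put $v=\Gamma_t^{-1}x_t$ and $\Delta=S_{t-1}-\mathbb ES_{t-1}$. With zero initial values the matrices $\Gamma_t$ increase with $t$, so $\mathbb ES_{t-1}\preceq t\Gamma_t$. Therefore

$$c_t\ge\frac{2v'x_t}{t}-\frac{v'S_{t-1}v}{t^2}\ge\lambda_t-\frac{|v'\Delta v|}{t^2},$$

and consequently

$$(\lambda_t-\ell_t)^+\le\lambda_t^2/2+|v'\Delta v|/t^2. \tag{8}$$

In terms of the innovations, write $v_b=g_b'\epsilon$ and $\Delta_{ab}=\epsilon'Q_{ab}\epsilon-\operatorname{tr}Q_{ab}$, with $Q_{ab}$ symmetric of order $t-1$. By (6), each $Q_{ab}$ has norm at most $M^2$. So does $\Gamma_t^{-1}$, the Gram matrix of the $g_b$. Splitting $(\Delta v)_a$ into its Hermite components of degrees three and one gives

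$$\mathbb E(\Delta v)_a^2\le6\Bigl\|\sum_bQ_{ab}\otimes g_b\Bigr\|_F^2+4\Bigl|\sum_bQ_{ab}g_b\Bigr|^2\le M^6(6kt+4k^2),$$

where $\|\cdot\|_F^2$ is the sum of squared entries. Since $\mathbb E|v|^2\le M^2k$, the Cauchy–Schwarz inequality yields $\mathbb E|v'\Delta v|/t^2\le C(k/t)^{3/2}$. Now sum (8) over $t>2k+1$. □

## 4 Redundancy of SNLS

The next theorem gives the redundancy as a function of the sample size, the order and the delay.

**Theorem 1** *For the model (1)–(2), and all $k\ge1$, $n\ge4k$, $0\le j\le k$ and $\alpha\in\{1,2\}$,*

$$R_n(f_{\alpha,j})=\frac{k+1}2\ln\frac nk+\frac{\alpha k}2\ln\frac k{j+1}+O(k), \tag{9}$$

$$\inf_fR_n(f)=\frac{k+1}2\ln\frac nk+O(k). \tag{10}$$

*Moreover, $R_n(f_{\alpha,j},\theta)\ge\frac{\alpha k}2\ln\frac k{j+1}-O(k)$ at every $\theta\in\Theta_k$.*

So SNLS can be improved by $k\ln k+O(k)$ and no more. Its starting time acts as a hyper-parameter: $f_{2,j}$ is minimax to within $O(k)$ exactly when $j+1$ is of the order of $k$.

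We split the data at $n_0=3k+1$. The second part is costly for every code.

**Lemma 3** *For every code and all $n\ge4k$,*

$$\sup_{\theta\in\Theta_k}\mathbb E_\theta(D_n-D_{n_0})\ge\frac{k+1}2\ln\frac nk-Ck.$$

*Proof.* Choose $0<\kappa\le1/2$ with $(1+\kappa)/(1-\kappa)\le M^2$. For $\xi\in\mathbb R^{k+1}$, let $g_\xi(\omega)=\sum_{l=0}^k\xi_l\cos l\omega$.

If $\|g_\xi\|_\infty\le\kappa$, the Fejér–Riesz theorem gives $1+g_\xi=|A(e^{\mathrm i\omega})|^2/\sigma^2$. Here $A$ is a real polynomial of degree at most $k$, without zeros in the closed disc, and $A(0)=1$. By the maximum principle, $1-\kappa\le|A|^2/\sigma^2\le1+\kappa$ throughout the disc. This includes $z=0$, so (2) holds.

As a prior $\Pi$, take $N\bigl(0,\frac{\kappa^2}{4(k+1)}I\bigr)$ conditioned on $\|g_\xi\|_\infty\le\kappa$. By Bernstein's inequality, $\|g_\xi\|_\infty$ is at most twice the maximum of $|g_\xi|$ over $8k$ equally spaced points. Before conditioning, $|g_\xi|\le\kappa/2$ has probability above $1/2$ at each point. Šidák's inequality [14] states that the centred Gaussian measure of an intersection of symmetric slabs is at least the product of their measures. So the conditioning event has probability at least $2^{-8k}$, and $\Pi$ has density at most $(Ck)^{(k+1)/2}$.

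The inverse covariance $J_\xi=T_A'T_A/\sigma^2$ of $y^n$ has eigenvalues in $[1/2,3/2]$. Its leading block of order $n-k$ is the Toeplitz matrix of $1+g_\xi$. Hence $\|J_\xi-J_{\tilde\xi}\|_F^2\ge n|\xi-\tilde\xi|^2/4$. Strong concavity of $\ln\det$ on such matrices gives

$$B(\xi,\tilde\xi):=\int\sqrt{f_\xi f_{\tilde\xi}}\,dy^n=\frac{(\det J_\xi\det J_{\tilde\xi})^{1/4}}{\det\bigl((J_\xi+J_{\tilde\xi})/2\bigr)^{1/2}}\le e^{-cn|\xi-\tilde\xi|^2}.$$

The mutual information bound of Haussler and Opper [5] is the first inequality in

$$I(\xi;y^n)\ge-\int\ln\Bigl(\int B(\xi,\tilde\xi)\,\Pi(d\tilde\xi)\Bigr)\Pi(d\xi)\ge\frac{k+1}2\ln\frac nk-Ck.$$

Comparison with the standard normal density gives $I(\xi;y^{n_0})\le Cn_0$. Finally, for any code, the $\Pi$-average of $\mathbb E_\theta(D_n-D_{n_0})$ is at least the conditional information $I(\xi;y^n)-I(\xi;y^{n_0})$. □

*Proof (of Theorem 1).* We begin with the upper bound in (9). By Stirling's formula, Jensen's inequality and (6), the initial density contributes $\mathbb ED_{s+1}=O(k)$.

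Let $g(x)=e^{-x}-e^{-\alpha x}$. On $[0,\infty)$ this function is nonnegative and $2$-Lipschitz, and $g(x)\ge(\alpha-1)x-2x^2$. By (4),

$$U\le\mathrm{RSS}_n-\sum_{t=2k+2}^ne_t^2\,g(\ell_t).$$

Since $\ell_t$ is determined by $y^{t-1}$, (7) and Lemma 2 give $\mathbb EU\le n-(\alpha-1)k\ln(n/k)+O(k)$. Thus

$$\frac N2\,\mathbb E\ln\frac UN\le\frac{\mathbb EU-N}2\le-\frac{(\alpha-1)k}2\ln\frac nk+O(k).$$

By Lemma 1, $\sum_{t=s+1}^n\mathbb E\ell_t=k\ln\frac n{j+1}+O(k)$. By (7), $-\mathbb E\ln|e_{s+1}|\le C$. Substituting in (5) and subtracting the entropy $\frac{N-1}2\ln2\pi e$ proves the upper bound.

For the lower bound, we show that at every $\theta$

$$\mathbb E\Bigl(D_{n_0}-\frac{\alpha k}2\ln\frac k{j+1}\Bigr)^-=O(k). \tag{11}$$

Apply (5) with $n=n_0$, so that $k\le N\le2k$, and write

$$D_{n_0}=D_{s+1}+L+\sum_{t=s+2}^{n_0}\ln f_\theta(y_t\mid y^{t-1}).$$

The first term is controlled by (3), and the last has mean absolute value $O(k)$. Three terms of $L$ need attention.

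- By Lemma 1, $\sum_{t=s+1}^{n_0}\ell_t$ differs from $k\ln\frac k{j+1}$ by $O(k)$ in mean absolute value.
- By (4), $2\ln|e_{s+1}|\le\ell_{s+1}+\ln\mathrm{RSS}_{s+1}$. The positive part of this has mean $O(k)$, again by Lemma 1.
- By concavity, $\ln(U/k)\ge\frac1k\sum_{t=2k+2}^{n_0}(\ln e_t^2-\alpha\ell_t)$. The negative part of this has mean $O(1)$, by (7) and Lemma 1.

This proves (11), and with (3) the last claim of the theorem. Adding Lemma 3 gives the lower bound in (9). Finally, (10) follows from Lemma 3, (3), and (9) with $j=k$. □

## 5 Codes centred at the plug-in prediction

Passing from $\alpha=2$ to $\alpha=1$ halves the excess in (9). One might hope to remove the rest with a better variance estimate or heavier tails. We show that this is impossible.

Call a code *centred with delay $j$* if, for every $t\ge m+j+2$, its conditional density for $y_t$ is nondecreasing to the left of $b_{t-1}'x_t$ and nonincreasing to the right. The density may otherwise depend on the past in any way. Both codes $f_{\alpha,j}$ are examples.

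**Theorem 2** *For the model (1)–(2), let $k\ge1$, $n\ge4k$ and $0\le j\le k$. Every code $f$ that is centred with delay $j$ satisfies*

$$R_n(f)\ge\frac{k+1}2\ln\frac nk+\frac k2\ln\frac k{j+1}-\frac k2\ln\ln3k-O(k).$$

By Theorem 1, $f_{1,j}$ attains this bound apart from the term $\frac k2\ln\ln3k$ and the $O(k)$ remainder. We do not know whether that term can be removed.

The proof requires $|e_t|$ to be nearly as large as $\sqrt{1+c_t}$. For non-random regressors this is immediate, since $e_t$ is then $N(0,1+c_t)$. In an AR model, the same observations form both the regressors and the responses, so cancellation has to be excluded. We first show deterministically that $\hat e_t$ and its first two derivatives cannot all be small on their natural scale.

**Lemma 4** *Let $t>m$, and regard $\hat e_t$ as a rational function $H$ of $y=y^t$. There is an absolute constant $C$ such that, whenever $y_1\ne0$,*

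$$\sqrt{\frac{\mathrm{RSS}_t}{1+c_t}}\le t^C\bigl(|H|+|y|\,|\nabla H|+|y|^2\|\nabla^2H\|\bigr).$$

*Proof.* Number the coordinates of $\mathbb R^t$ from $0$ to $\tau=t-1$. Let $Z$ be the downward shift and $\delta$ the last unit vector. Let $P$ be the orthogonal projection onto $\mathcal V=\operatorname{span}(Zy,\dots,Z^ky)$. For $r=(I-P)y$ and $p=(I-P)\delta$, we have

$$H=\langle r,p\rangle,\qquad|r|^2=\mathrm{RSS}_t,\qquad|p|^2=1/(1+c_t).$$

Let $\eta$ be the bracket in the statement divided by $|r||p|$. Write $a\approx b$ if $|a-b|\le t^C\eta$ for an absolute constant $C$. Since $t\ge3$, this notation absorbs constant factors. We suppose that $\eta\le t^{-C_0}$ for a sufficiently large absolute $C_0$, and derive a contradiction.

Put $\psi=p/|p|$. Let $\varphi$ be the unit vector obtained by orthogonalizing $r$ against $\psi$. It is within $2\eta$ of $r/|r|$, and $P\varphi=P\psi=0$.

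*Step 1: derivatives.* Let $F$ be a strictly lower triangular Toeplitz matrix with entries bounded by $2$, and put $\Phi=F+F'$. The matrix $I+\xi F$ commutes with $Z$ and fixes $\delta$. So, with $G=(I+\xi F)'(I+\xi F)$ and $X$ a matrix whose columns are an orthonormal basis of $\mathcal V$,

$$H(y+\xi Fy)=y'G\delta-y'GX(X'GX)^{-1}X'G\delta.$$

The right side is unchanged when $y,\delta$ are replaced by $r,p$. Its expansion in $\xi$ is therefore

$$\langle r,p\rangle+\xi\langle r,\Phi p\rangle+\xi^2\langle r,(F'F-\Phi P\Phi)p\rangle+\cdots.$$

Since $|Fy|\le2t|y|$, each of these three coefficients, divided by $|r||p|$, is $\approx0$. The first two, with $F=Z,\dots,Z^\tau$, give

$$\langle\varphi,T\psi\rangle\approx0\quad\text{for every symmetric Toeplitz } T \text{ with entries } O(t). \tag{12}$$

The third gives

$$\langle\varphi,F'F\psi\rangle\approx\langle\varphi,\Phi P\Phi\psi\rangle. \tag{13}$$

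*Step 2: a shift identity.* This step is a form of the shift structure behind fast least squares algorithms [1], [2]. Identify a vector $v$ with the polynomial $v(z)=\sum_av_az^a$, and let $K(z,w)=\sum_{a,b}P_{ab}z^aw^b$.

The vectors $y,Zy,\dots,Z^ky,\delta$ are independent, because their first nonzero coordinates are in different places. On $\mathcal V$, the map $Z'$ is division by $z$ and is an isometry. Its image is orthogonal to $\delta$ and lies in the span of these $k+2$ vectors. That span thus has two orthogonal decompositions,

$$\mathcal V\oplus\mathbb R\varphi\oplus\mathbb R\psi=Z'\mathcal V\oplus\mathbb R\delta\oplus\mathbb R\chi,$$

where $\chi$ is a real unit vector. Equating the two expressions for its projection gives

$$K(z,w)+\varphi(z)\varphi(w)+\psi(z)\psi(w)=\frac{K(z,w)}{zw}+(zw)^\tau+\chi(z)\chi(w).$$

From now on, polynomials outside inner products are evaluated at $z=e^{\mathrm i\omega}$, and a dot denotes $d/d\omega$. Put $\Omega=\varphi^2+\psi^2-\chi^2$. The choices $w=\bar z$ and $w=z$ give

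$$|\varphi|^2+|\psi|^2=1+|\chi|^2, \tag{14}$$

$$2\mathrm i\sin\omega\,K(z,z)=z^{2\tau+1}-z\Omega. \tag{15}$$

Also, (12) with $T_{ab}=\cos((a-b)\omega)$ gives

$$\operatorname{Re}(\varphi\bar\psi)\approx0. \tag{16}$$

*Step 3: a differential relation.* For $0<\omega<\pi$, take $F_{ab}=2\cos((a-b)\omega)$ for $a>b$. Then $((\Phi+2I)\psi)_a=z^a\bar\psi+\bar z^a\psi$, and likewise for $\varphi$. Since $P$ annihilates both $\varphi$ and $\psi$,

$$\langle\varphi,\Phi P\Phi\psi\rangle=2\operatorname{Re}\bigl(K(z,z)\bar\varphi\bar\psi\bigr)+2K(z,\bar z)\operatorname{Re}(\varphi\bar\psi)\approx\frac{\operatorname{Im}\bigl((z^{2\tau+1}-z\Omega)\bar\varphi\bar\psi\bigr)}{\sin\omega}.$$

Here we used (15), (16) and $0\le K(z,\bar z)\le t$.

The matrix $F'F$ differs from $(F+2I)'(F+2I)$ by a symmetric Toeplitz matrix with bounded entries. The $(a,b)$ entry of the latter product is

$$\begin{aligned}\sum_{l=\max(a,b)}^\tau4\cos((l-a)\omega)\cos((l-b)\omega)={}&(2\tau+2-a-b-|a-b|)\cos((a-b)\omega)\\&+\frac{\sin((2\tau+1-a-b)\omega)-\sin((|a-b|-1)\omega)}{\sin\omega}.\end{aligned}$$

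The terms that depend only on $|a-b|$ are $O(t)$ uniformly in $\omega$, so (12) removes them. What remains is

$$\langle\varphi,F'F\psi\rangle\approx-\operatorname{Im}(\dot\varphi\bar\psi+\dot\psi\bar\varphi)+\frac{\operatorname{Im}(z^{2\tau+1}\bar\varphi\bar\psi)}{\sin\omega}.$$

Hence (13) becomes, uniformly for $0<\omega<\pi$,

$$\operatorname{Im}(\dot\varphi\bar\psi+\dot\psi\bar\varphi)\approx\frac{\operatorname{Im}(z\Omega\bar\varphi\bar\psi)}{\sin\omega}. \tag{17}$$

*Step 4: the contradiction.* At $\omega=0$ both polynomials are real. By (14) and (16), one of them is $\approx0$ there. The relations (14), (16) and (17) are symmetric in $\varphi$ and $\psi$, so we may assume that it is $\psi$.

Let $[0,\omega_1]$ be the largest initial interval of $[0,\pi/2]$ on which $|\psi|^2\le1/2$. On it, $|\varphi|^2\ge1/2$ by (14). Write $\psi/\varphi=\mu+\mathrm i\rho$ with $\mu$ and $\rho$ real. Then $\rho(0)=0$, and $\mu\approx0$ by (16). With $W=z\Omega\bar\varphi^2$, relation (17) reads

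$$|\varphi|^2\dot\rho+2\mu\operatorname{Im}(\dot\varphi\bar\varphi)\approx\frac{\mu\operatorname{Im}W-\rho\operatorname{Re}W}{\sin\omega}.$$

The Laurent polynomial $W$ has real coefficients, and its degree and coefficients are bounded by powers of $t$. Since $|\sin l\omega|\le|l|\sin\omega$, we get $|\operatorname{Im}W|/\sin\omega\le t^C$. Both terms containing $\mu$ are therefore $\approx0$. Next, (14) gives

$$\begin{aligned}-\operatorname{Re}W&\le|\varphi|^2\bigl(-|\varphi|^2\cos\omega+|\psi|^2+|\chi|^2\bigr)\\&=|\varphi|^2\bigl((1-\cos\omega)|\varphi|^2+2|\psi|^2-1\bigr)\le|\varphi|^4\sin\omega.\end{aligned}$$

It follows that, almost everywhere on $[0,\omega_1]$,

$$\frac{d}{d\omega}|\rho|\le|\varphi|^2|\rho|+t^C\eta.$$

As $\int_0^\pi|\varphi|^2d\omega=\pi$, Gronwall's inequality gives $\rho\approx0$. Since $|\varphi|\le\sqrt t$, also $\psi\approx0$ on $[0,\omega_1]$. For large $C_0$, this forces $\omega_1=\pi/2$.

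Replacing $y(z)$ by $y(-z)$ preserves $\eta$, and replaces $\varphi(z),\psi(z)$ by $\pm\varphi(-z),\pm\psi(-z)$. So one of the two polynomials is $\approx0$ throughout $[\pi/2,\pi]$ as well. By (14) at $\omega=\pi/2$, it is again $\psi$. This contradicts $\int_0^\pi|\psi|^2d\omega=\pi$. □

*Proof (of Theorem 2).* Fix $\theta$ and rescale so that $\sigma=1$. We first show that, for every $t>m$,

$$\mathbb E\ln|e_t|\ge\tfrac12\mathbb E\ell_t-C\ln t. \tag{18}$$

Let $G$ be $H$, or one of its first partial derivatives that does not vanish identically. Then $G$ is a ratio of polynomials of degree $O(t)$. Fix all coordinates except $y_a$. Almost surely $G$ is then a nonzero rational function of $y_a$, and

$$|\partial_aG/G|\le\sum_\zeta|y_a-\zeta|^{-1},$$

where $\zeta$ runs over its $O(t)$ complex zeros and poles, with multiplicity. By (6), the conditional law of $y_a$ is normal with variance at least $M^{-2}$. Hence $\mathbb E|\partial_aG/G|^{1/2}\le Ct$.

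Let $B$ be the largest of these $O(t^2)$ ratios $|\partial_aG/G|$. Then $\mathbb EB^{1/2}\le Ct^3$. Almost surely, $|\partial_aH|\le B|H|$ and $|\partial_a\partial_bH|\le B^2|H|$. Lemma 4 and (4) now give

$$\sqrt{\mathrm{RSS}_t\,(1+c_t)}\le t^C(1+|y|B)^2\,|e_t|.$$

Taking logarithms, and using $\mathrm{RSS}_t\ge y_1^2$ and Jensen's inequality, proves (18).

A density that is unimodal about $b_{t-1}'x_t$ is at most $1/|e_t|$ at the point $y_t$, since its total mass is one. So, for $t\ge m+j+2$,

$$\mathbb E(D_t-D_{t-1})\ge\mathbb E\ln|e_t|-\tfrac12\ln2\pi e.$$

Let $J=\lfloor k/\ln3k\rfloor$. If $J>j$, sum this over $m+j+2\le t\le m+J$, and use (3) for the other times up to $n_0$. By (18) and Lemma 1,

$$\mathbb ED_{n_0}\ge\frac k2\ln\frac{J+1}{j+2}-CJ\ln3k-Ck\ge\frac k2\ln\frac{k}{(j+1)\ln3k}-O(k).$$

If $J\le j$, the last logarithm is negative, and the bound follows from (3). The bound thus holds at every $\theta\in\Theta_k$. Adding Lemma 3 completes the proof. □

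## 6 Order estimation

We end with an example in which the excess code length changes the selected order. Fix $0<|a|<1$, and let $y_t=ay_{t-k}+\epsilon_t$ with zero initial values. Then (2) holds with $M=1/(1-|a|)$. Put $\iota=-\frac12\ln(1-a^2)$.

We compare the true order $k$ with order zero. A code $f_{2,j}$ selects order $k$ when it assigns the data a larger density than $h_n$ does.

**Theorem 3** *In this comparison, let $k\to\infty$, and let $\nu>0$ be fixed.*

1. *If $n\sim\nu k\ln k$, the probability that SNLS selects order $k$ tends to zero for $\nu\iota<1$, and to one for $\nu\iota>1$.*
2. *If $n\sim\nu k\ln k$, the probability that BIC selects order $k$ tends to one for $\nu\iota>1/2$.*
3. *The probability that the delayed code $f_{2,k}$ selects order $k$ tends to one whenever $n/k\to\infty$.*

*Proof.* Take $\sigma=1$. When $n/k\to\infty$, the mean of $|y^n|^2/n$ tends to $1/(1-a^2)$, and its variance is $O(1/n)$ by (6). For the code $h_n$, therefore,

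$$D_n=\frac n2\ln\frac{|y^n|^2}n+O_P(\sqrt n)=n\iota\,(1+o_P(1)).$$

For $f_{2,k}$, (3) and (9) give $\mathbb E|D_n|=O(k\ln(n/k))=o(n)$. This proves the third claim.

For SNLS with $n\sim\nu k\ln k$, (3) and (11) give $\mathbb E(D_n-k\ln k)^-=O(k)$. By (9), $\mathbb E(D_n-k\ln k)\le O(k\ln\ln k)$. Hence $D_n=k\ln k\,(1+o_P(1))$, which proves the first claim.

Finally, $\mathrm{RSS}_n\le\sum_{t\le n}\epsilon_t^2$, so the BIC score of order $k$ minus that of order zero is

$$\frac n2\ln\frac{\mathrm{RSS}_n}{|y^n|^2}+\frac k2\ln n\le-n\iota\,(1+o_P(1))+\frac k2\ln n.$$

Since $\ln n\sim\ln k$, the second claim follows. □
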